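# Coverage accuracy of confidence regions in semiparametric additive isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coverage error of confidence regions for the regression parameter in the semiparametric additive isotonic model. We assume fixed dimensions, a bounded and smooth design, components that increase at least linearly, and independent errors with a regular (for example, log-concave) density. For smooth components, the least squares estimator is displaced by an explicit vector of order $n^{-2/3}$. Unless this vector vanishes, the normal approximation, likelihood ratio and properly studentized empirical likelihood regions all undercover by the same leading amount, of exact order $n^{-1/3}$. We then use the steps of the isotonic fit to construct a corrected empirical likelihood with no smoothing parameter to select. Suppose that the conditional mean of the linear covariates is additive, as is automatic with one monotone component. Then its coverage error has the parametric order $n^{-1}$ up to a logarithmic factor, even for discontinuous components. We also correct the Wilks theorem of Cheng, Zhao and Li (2012).

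*AMS subject classifications:* 62G15, 62G08, 62E20

*Keywords:* Bartlett correction; Chernoff's distribution; Coverage error; Empirical likelihood; Isotonic regression

## 1. Introduction

Suppose that $n$ independent observations follow the model

$$Y=X'\beta_0+\sum_{j=1}^J h_j(W_j)+\epsilon, \tag{1.1}$$

where $X\in\mathbb R^p$, $W=(W_1,\dots,W_J)'\in[0,1]^J$, the $h_j$ are unknown increasing functions, and $\epsilon$ is independent of $(X,W)$. The case $J=1$ is the partly linear model of Huang [15]. Without $X$, it is the additive model of [1,20]. The least squares estimator $\hat\beta$ requires no bandwidth and is asymptotically normal [6,15,27].

Cheng, Zhao and Li [8] found in simulations that the normal approximation region can cover far too rarely. They suggested variance estimation as a possible cause and proposed empirical likelihood (EL) [22] as a remedy. This raises two questions. How large is the coverage error? Can a region with no smoothing parameter be as accurate as one in a parametric model?

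To our knowledge, neither has been answered. In regular finite-dimensional problems, EL has coverage error $O(n^{-1})$ and is Bartlett correctable [5,9]. The general theory of EL with nuisance functions is of first order [3,14]. Linton's second-order theory for partly linear models [19] concerns kernel smoothers. For a nuisance function estimated at rate $n^{-1/3}$, Cheng and Kosorok [7] bound the remainder in the linear expansion of $\sqrt n(\hat\beta-\beta_0)$ by $O_P(n^{-1/6})$.

We answer both questions under Conditions R1–R4 of the Appendix. These require a bounded and smooth design, components that increase at least linearly, and a regular error density. The dimensions $p$ and $J$ are fixed. The $W_j$ may be dependent and $X$ may be discrete.

1. For smooth $h_j$, the estimator $\hat\beta$ has an explicit deterministic displacement of order $n^{-2/3}$. When it is nonzero, the normal approximation region undercovers by exact order $n^{-1/3}$, even with known variance. A jackknife reduces the error to $O(n^{-1/2})$, up to logarithms.
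2. The EL statistic of [8] does not in general have a $\chi^2_p$ limit. Once this is repaired, and for smooth $h_j$, EL has the same leading coverage error as the normal approximation. So does the likelihood ratio.
3. A corrected EL has coverage error $O(n^{-1})$, up to logarithms, provided that $E(X\mid W)$ is additive. This proviso is void for $J=1$. The $h_j$ need not be continuous.

The displacement has a simple source. Cumulative sums of isotonic residuals are never negative, so the residuals are correlated with every covariate that trends with $W_j$. In univariate problems, the size of these sums was studied in [10,18], and we follow the Brownian approximation used there. We transfer it to the additive model and separate its effect on coverage from that of the Gaussian leading term. This requires high-probability bounds on the size of the fitted components and on their number of steps. The first bound is asserted in [20], and Ren [23] notes that a complete proof was lacking. For $J=1$, the expected number of steps was bounded in [21].

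Section 2 treats the normal approximation and Section 3 treats EL. Section 4 constructs the corrected region, and Section 5 discusses limitations. The conditions and proofs are in the Appendix.

## 2. The normal approximation method

Let $\zeta(W)=\sum_j\zeta_j(W_j)$ be the $L_2$ projection of $X$ on the additive functions of $W$. Put

$$U=X-\zeta(W),\quad A=E(UU'),\quad \sigma^2=\mathrm{Var}(\epsilon),\quad \Gamma=\sigma^2A,\quad \Sigma=\sigma^2A^{-1}.$$

Write $m_0(W)=\sum_jh_j(W_j)$, which absorbs any intercept. Let $\mathbb Y,\mathbb X,\mathbb U$ have rows $Y_i,X_i',U_i'$. A dot denotes a derivative. We write $\xi_n=O_*(a_n)$ if, for some $C$ and all large $n$,

$$P\{|\xi_n|>a_n(\log n)^C\}\le n^{-1}(\log n)^C.$$

For a deterministic sequence, this means $O(a_n)$ up to a power of $\log n$.

For each $\beta$, let $\hat h_1(\cdot;\beta),\dots,\hat h_J(\cdot;\beta)$ minimize $\sum_i\{Y_i-X_i'\beta-\sum_jg_j(W_{ij})\}^2$ over nondecreasing $g_j$. If there are several minimizers, select one measurably from $(Y_i-X_i'\beta,W_i)_{i\le n}$. Extend each $\hat h_j$ to $[0,1]$ by placing its jumps halfway between design points. We call its intervals of constancy *steps*.

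Let $r(\beta)$ be the residual vector, and let $\Pi(\beta)$ project on the span of the indicators of all steps of all components. Then

$$r(\beta)=\{I-\Pi(\beta)\}(\mathbb Y-\mathbb X\beta). \tag{2.1}$$

Let $\hat\beta$ minimize $\|r(\beta)\|^2$, and put $\hat\Sigma=\|r(\hat\beta)\|^2[\mathbb X'\{I-\Pi(\hat\beta)\}\mathbb X]^{-1}$. For a $q\times p$ matrix $\Lambda$ of rank $q$, the normal approximation region for $\Lambda\beta_0$ is

$$\mathcal R_1=\{\vartheta:\ n(\Lambda\hat\beta-\vartheta)'(\Lambda\hat\Sigma\Lambda')^{-1}(\Lambda\hat\beta-\vartheta)\le c_q\}.$$

Here $c_q$ is the upper $\alpha$-quantile of $\chi^2_q$, whose density we denote by $f_q$. The level $\alpha\in(0,1)$ is fixed.

Let $\mathbb Z=\arg\min_s\{\mathbb B(s)+s^2\}$ for a two-sided Brownian motion $\mathbb B$. It has Chernoff's distribution, and $E\mathbb Z^2\approx0.26356$ [13]. With $p_j$ the density of $W_j$, define

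$$b=2^{4/3}\sigma^{4/3}E(\mathbb Z^2)\sum_{j=1}^J\int_0^1\dot\zeta_j(w)\Big\{\frac{p_j(w)}{\dot h_j(w)}\Big\}^{1/3}dw. \tag{2.2}$$

**Theorem 2.1.** *Suppose that R1–R4 hold and each $h_j$ has a Lipschitz derivative (R5). Then*

$$\hat\beta-\beta_0=A^{-1}\frac1n\sum_{i=1}^nU_i\epsilon_i-n^{-2/3}A^{-1}b+O_*(n^{-3/4}).$$

**Theorem 2.2.** *Suppose that R1–R5 hold, and let $\kappa_\Lambda=(\Lambda A^{-1}b)'(\Lambda\Sigma\Lambda')^{-1}\Lambda A^{-1}b$. Then*

$$P(\Lambda\beta_0\in\mathcal R_1)=1-\alpha-\frac{c_qf_q(c_q)}q\,\kappa_\Lambda n^{-1/3}+O_*(n^{-5/12}). \tag{2.3}$$

*For fixed $a\ne0$ and $x\in\mathbb R$,*

$$P\Big\{\frac{\sqrt n\,a'(\hat\beta-\beta_0)}{(a'\hat\Sigma a)^{1/2}}\le x\Big\}=\Phi(x)+n^{-1/6}\phi(x)\frac{a'A^{-1}b}{(a'\Sigma a)^{1/2}}+O_*(n^{-1/4}).$$

*Both statements also hold with $\Sigma$ in place of $\hat\Sigma$.*

The leading term can be large. Take $J=p=1$, $W$ uniform, $h_1(w)=w$, $\sigma=1$ and $X=W+U$, with $U$ independent of $W$ and of the same variance. For $\alpha=0.05$, the leading loss in (2.3) is about $0.61n^{-1/3}$. It equals $0.06$ at $n=1000$ and still exceeds $0.01$ at $n=200{,}000$.

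Since the exponent in Theorem 2.1 is known, the generalized jackknife [26] applies. For even $n$, let $\hat\beta^{(1)},\hat\beta^{(2)}$ be the estimators from the two halves of the sample, and put

$$\tilde\beta=\hat\beta+\gamma\{\hat\beta-(\hat\beta^{(1)}+\hat\beta^{(2)})/2\},\qquad\gamma=(2^{2/3}-1)^{-1}.$$

**Theorem 2.3.** *Under R1–R5, the region $\mathcal R_1$ recentered at $\Lambda\tilde\beta$ has coverage $1-\alpha+O_*(n^{-1/2})$.*

## 3. The empirical likelihood confidence region

For vectors $g_1,\dots,g_n$, define

$$l(g)=-2\log\sup\Big\{\prod_in\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_ig_i=0\Big\}.$$

The proposal of [8], with the fit given by their max–min formula (2.3), uses

$$g_i=r_i(\beta)\Big\{X_i-\mathbf 1\sum_j\hat h_j(W_{ij};\beta)\Big\},\qquad \mathbf 1=(1,\dots,1)'.$$

**Proposition 3.1.** *Under R1–R4, this statistic at $\beta_0$ converges in distribution to $\sum_{k=1}^p\omega_k\chi^2_{1,k}$. The $\chi^2_{1,k}$ are independent, and the $\omega_k\in(0,1]$ are the eigenvalues of*

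$$A\big[A+E\{(\zeta-m_0\mathbf 1)(\zeta-m_0\mathbf 1)'\}\big]^{-1}.$$

*The limit is $\chi^2_p$ only if $\zeta=m_0\mathbf 1$ almost surely.*

For example, let $J=p=1$ and $h_1(w)=2w-1$, and let $W$ and $X$ be independent and uniform on $[0,1]$ and $[-1,1]$. The limit is $\chi^2_1/2$. Thus Theorem 3.1 of [8] needs correction. The step that fails is the covariance limit (A.6) there.

The natural repair is to use the rows $\hat U_i(\beta)'$ of $\{I-\Pi(\beta)\}\mathbb X$. Let $l_n(\beta)$ be $l(g)$ with $g_i=r_i(\beta)\hat U_i(\beta)$. Also let

$$\mathrm{LR}_n(\beta)=n\log\{\|r(\beta)\|^2/\|r(\hat\beta)\|^2\}$$

be the Gaussian likelihood ratio statistic.

**Theorem 3.1.** *Suppose that R1–R5 hold, and let $\kappa=b'\Gamma^{-1}b$. Both $P\{l_n(\beta_0)\le c_p\}$ and $P\{\mathrm{LR}_n(\beta_0)\le c_p\}$ equal*

$$1-\alpha-\frac{c_pf_p(c_p)}p\,\kappa n^{-1/3}+O_*(n^{-5/12}).$$

This is (2.3) with $\Lambda=I$. Dividing either statistic by the Bartlett factor $1+\kappa n^{-1/3}/p$ would cancel the leading term. That factor depends on unknown derivatives, and it enlarges the region without correcting its center.

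## 4. A corrected empirical likelihood confidence region

For a hypothesized $\beta$, proceed as follows.

1. For each $j$, scan the steps of $\hat h_j(\cdot;\beta)$ from left to right. Pool them into *cells*, closing a cell as soon as it holds at least $\sqrt n$ observations. Join any remainder to the last cell.
2. Let $Q$ project on the additive functions whose $j$th component is affine on each cell for $W_j$. Put $\check r=(I-Q)r(\beta)$, $\check{\mathbb U}=(I-Q)\mathbb X$ and $g_i=\check r_i\check U_i$.
3. With $R=\mathrm{diag}(\check r_i^2)$ and $H=R-(I-Q)R(I-Q)$, put

$$\hat a=\frac1p\sum_iH_{ii}\,\check U_i'\Big(\sum_kg_kg_k'\Big)^{-1}\check U_i,\qquad l_n^*(\beta)=(1-\hat a)\,l(g).$$

The corrected region is $\mathcal R_2=\{\beta:l_n^*(\beta)\le c_p\}$, with $l_n^*=\infty$ where it is undefined.

The isotonic fit determines the amount of smoothing. The fixed pooling rule serves only to keep leverages small. Step 2 removes the displacement by raising the polynomial degree, a device familiar for deterministic partitions [4]. Step 3 is a Bartlett-type correction for the degrees of freedom used.

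**Theorem 4.1.** *Suppose that R1–R4 hold. The $h_j$ may be discontinuous.*

*(i) Let $T_0=n^{-1/2}\sum_iU_i\epsilon_i$. Uniformly for $u$ in bounded sets,*

$$l_n^*(\beta_0+u/\sqrt n)=(T_0-Au)'\Gamma^{-1}(T_0-Au)+o_P(1).$$

*(ii) If also $E(X\mid W)$ is additive (R6), then for some constant $C$,*

$$P(\beta_0\in\mathcal R_2)=1-\alpha+O\{n^{-1}(\log n)^C\}.$$

Part (i) shows that $\mathcal R_2$ has the same local power as the EL region that knows $\zeta$ and $m_0+\zeta'\beta_0$. Part (ii) shows that it has the coverage accuracy of ordinary parametric EL, up to logarithms.

## 5. Conclusion

For smooth components with $b\ne0$, the leading coverage error comes from the center of the region. Neither a better variance estimate nor EL calibration removes it. The steps of the isotonic fit contain enough information to remove it and, under R6, to reach the parametric order.

Our results are asymptotic, and we have not optimized the logarithms. They exclude flat components and growing dimension. The $n^{-1}$ bound is proved only for the full vector $\beta_0$ and under R6. For subvectors or a nonadditive $E(X\mid W)$, our best bound is that of Theorem 2.3.

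## Appendix

### Regularity conditions R1–R6

**R1.** $W$ has a strictly positive Lipschitz density on $[0,1]^J$.

**R2.** $X$ is bounded, $A$ is positive definite, and each $\zeta_j$ has a Lipschitz derivative.

**R3.** Each $h_j$ is bounded, and $h_j(\tilde w)-h_j(w)\ge c(\tilde w-w)$ for $\tilde w\ge w$ and some $c>0$.

**R4.** $\epsilon$ is independent of $(X,W)$, $E\epsilon=0$, and $Ee^{c|\epsilon|}<\infty$ for some $c>0$. It has a density $f_\epsilon$ with $\int_x^\infty yf_\epsilon(y)\,dy=\tau(x)f_\epsilon(x)$ almost everywhere, where $0\le\tau(x)\le C(1+|x|)$.

**R5.** Each $h_j$ has a Lipschitz derivative.

**R6.** $E(U\mid W)=0$.

Every centered log-concave density satisfies the distributional part of R4, by monotonicity of its hazard rate and mean residual life in each tail. This covers the normal and skew-normal errors of [8]. Under R4, $f_\epsilon$ is bounded below near zero, and

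$$E\{\epsilon g(\epsilon)\}=E\{\tau(\epsilon)\dot g(\epsilon)\}$$

for Lipschitz $g$. In particular $E\tau(\epsilon)=\sigma^2$. Conditions R1–R4 are assumed throughout.

### Preliminaries

The letters $c,C$ denote positive constants, and $L$ denotes a quantity $C(\log n)^C$. All may change from line to line. "W.h.p." means with probability at least $1-L/n$.

We identify a function of $W$ with its vector of sample values, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the total variation TV refer to $[0,1]$. The empirical measure is $\mathbb P_n$.

A *multiplier* $\xi$ is any entry of $\epsilon$, $U$, $\tau(\epsilon)U$, $\epsilon^2U$ or $\epsilon UU'$. Each satisfies $E(\xi\mid W_j)=0$ for all $j$. W.h.p. $\max_i|\epsilon_i|\le C\log n$. Truncation at this level changes the relevant means by $O(n^{-2})$, and we use it whenever we apply a concentration inequality.

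Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $1/n$, and round other endpoints. W.h.p., for all intervals $I,\tilde I$, all $j\ne l$, and $\xi$ equal to $1$ or a multiplier,

$$n|(\mathbb P_n-P)\xi1_I(W_j)|\le L(1+\sqrt{n|I|}), \tag{A.1}$$

$$\begin{aligned}&n|(\mathbb P_n-P)1_I(W_j)1_{\tilde I}(W_l)|\\&\quad+n\big|\mathbb P_n1_I(W_j)\{1_{\tilde I}(W_l)-P(W_l\in\tilde I\mid W_j)\}\big|\le L\big(1+\sqrt{n|I||\tilde I|}\big).\end{aligned} \tag{A.2}$$

A function $g$ of bounded variation is a signed mixture of interval indicators, with total mass at most $\|g\|_\infty+\mathrm{TV}(g)$. Call this its *global representation*. Applying it on $\lceil n^{1/3}\rceil$ equal subintervals gives a *local representation*. This uses intervals of length at most $n^{-1/3}$ and has mass at most $C|g|_*$, where

$$|g|_*=n^{1/3}\|g\|_1+\mathrm{TV}(g).$$

Hence

$$n|(\mathbb P_n-P)\xi g(W_j)|\le Ln^{1/3}|g|_*,\qquad n|(\mathbb P_n-P)g(W_j)\tilde g(W_l)|\le Ln^{1/6}|g|_*|\tilde g|_*. \tag{A.3}$$

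Put $e_j=\hat h_j(\cdot;\beta)-h_j$ and $e=\sum_je_j(W_j)$. Distribute constants among the components so that the $\int e_j$ are equal. Then R1 gives $\sum_j\|e_j\|_2^2\le CPe^2$. Finally, let

$$G_j(w)=\sum_{i:W_{ij}\le w}r_i(\beta).$$

**Lemma A.1.** *W.h.p., for all $j$ and all $|\beta-\beta_0|\le n^{-1/3}$:*

*(i) $\|e_j\|_\infty+|e_j|_*\le L$ and $\|e\|^2\le Ln^{1/3}$;*

*(ii) every step has length at most $Ln^{-1/3}$, and $0\le G_j\le Ln^{1/3}$;*

*(iii) there are at most $Ln^{1/3}$ steps.*

**Proof.** Put

$$\epsilon_i^\beta=\epsilon_i-X_i'(\beta-\beta_0),\quad\Delta_{ij}=\sum_{l\ne j}e_l(W_{il}),\quad z_{ij}=h_j(W_{ij})+\epsilon_i^\beta-\Delta_{ij}.$$

The function $\hat h_j$ is the univariate isotonic regression of the $z_{ij}$. So $G_j\ge0$, with equality at the ends of each step. At design points,

$$\hat h_j(w)=\max_{s\le w}\min_{t\ge w}\bar z_j[s,t], \tag{A.4}$$

where $\bar z_j(I)$ averages over $W_{ij}\in I$. The projection property gives $\|e\|^2\le e'\epsilon^\beta$. With the fit held fixed, define

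$$q_j(w)=\sum_{l\ne j}E\{e_l(W_l)\mid W_j=w\}.$$

By R1, its supremum norm and Lipschitz constant are at most $C\sum_l\|e_l\|_1$.

*Boundedness.* Let $M=1+\max_j\|e_j\|_\infty$, so that $\mathrm{TV}(e_j)\le CM$. We have $\mathbb P_ne^2\le C\log^2n$. The global representation gives $|(\mathbb P_n-P)e^2|\le LM^2n^{-1/2}$. Hence $\|e_j\|_1\le C\log n+LMn^{-1/4}$.

Let $s_0$ be a sufficiently large power of $\log n$. By (A.2) and the global representation, every interval with $|I|\ge s_0/n$ satisfies

$$|\bar z_j(I)|\le C\log n+LM(n^{-1/4}+s_0^{-1/2})\le C\log n+M/(4J).$$

By (A.4), $|e_j|$ obeys the same bound at design points in $[s_0/n,1-s_0/n]$.

With probability $1-O(s_0^2/n)$, no observation has two coordinates outside this interval. Then $|z_{ij}|\le C\log n+M/4$ whenever $W_{ij}$ lies outside it. Thus all averages $\bar z_j[0,t]$ and $\bar z_j[s,1]$, short or long, are at most $C\log n+M/4$ in absolute value. By (A.4), $M\le C\log n+M/4$, so $M\le C\log n$.

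*Rate.* Let $\delta=n^{-1/3}+\max_j\|e_j\|_2$. Then $|e_j|_*\le Ln^{1/3}\delta$ and $|e_j^2|_*\le n^{1/3}\delta^2+L$. The projection inequality and (A.3) give

$$\mathbb P_ne^2\le Ln^{-1/3}\delta,\qquad|(\mathbb P_n-P)e^2|\le Ln^{-1/6}\delta^2+Ln^{-2/3}.$$

Therefore $\delta\le Ln^{-1/3}$, proving (i).

*Length of the steps.* By (i), $q_j$ has supremum norm and Lipschitz constant at most $Ln^{-1/3}$. The local representation and (A.2) give

$$\Big|\sum_{W_{ij}\in I}\{\Delta_{ij}-q_j(W_{ij})\}\Big|\le L(1+n^{1/3}|I|^{1/2}). \tag{A.5}$$

So the average of $z_{ij}-h_j(W_{ij})$ over an interval $I$ containing an observation is at most $\eta(|I|)$ in absolute value, where $\eta(s)=L\{n^{-1/3}+(ns)^{-1/2}\}$. Extend $h_j$ by $-L$ to the left of $0$ and by $L$ to the right of $1$. By (A.4), at design points and for all $s>0$,

$$h_j(w-s)-\eta(s)\le\hat h_j(w)\le h_j(w+s)+\eta(s). \tag{A.6}$$

Apply this with $s=n^{-1/3}$ at the first and last design points of a step. Condition R3 bounds their distance by $Ln^{-1/3}$, and design spacings are at most $L/n$.

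Within a step, $G_j$ is a partial sum of the centered $z_{ij}$. The contribution of $h_j$ is nonpositive, and the rest is at most $Ln^{1/3}$. This proves (ii).

*Number of steps.* As in [28], define the deterministic envelope

$$d_j(w)=\inf_{s>0}\{h_j(w+s)-h_j(w-s)+\eta(s)\}\le L.$$

By (A.6), $|e_j|\le d_j$ at design points. Since $\int_0^1\{h_j(w+s)-h_j(w-s)\}dw\le Ls$, the choice $s=L/(nt^2)$ and Markov's inequality show that $\{d_j>t\}$ has measure at most $L/(nt^3)$. Hence $\|d_j\|_2^2\le Ln^{-2/3}$.

Fix $j$, condition on $(W_{ij})_{i\le n}$, and order the observations by this coordinate. We have $|r_i-\epsilon_i|\le\delta_i$, where

$$\delta_i=Cn^{-1/3}+\sum_ld_l(W_{il}).$$

For either sign, the variables $\delta_i\pm\epsilon_i$ are independent and, after truncation, bounded by $L$. They have variance at least $c$ and mean at most $\mu_i=Ln^{-1/3}+d_j(W_{ij})$. Bernstein's inequality gives $\sum_i\mu_i^2\le Ln^{1/3}$ w.h.p.

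Let $\bar\mu_k$ be the largest average of the $\mu_i$ over runs of indices ending at $k$ or starting at $k+1$. The Hardy–Littlewood maximal inequality gives $\sum_k\bar\mu_k^2\le C\sum_i\mu_i^2\le Ln^{1/3}$.

Call $k\in\{1,\dots,n-1\}$ a *candidate* if, for all admissible $t$,

$$\sum_{i=k+1}^{k+t}(\delta_i+\epsilon_i)\ge0,\qquad\sum_{i=k-t+1}^k(\delta_i-\epsilon_i)\ge0.$$

Since $G_j$ is nonnegative and vanishes at jumps, every jump of $\hat h_j(\cdot;\beta)$ occurs at a candidate.

We need a persistence bound. Let $Z_t$ be a sum of $t$ independent variables bounded by $L$, each with mean $\mu>0$ and variance at least $c$. Then

$$P(Z_t\ge0\text{ for all }t\le m)\le CL(m^{-1/2}+\mu). \tag{A.7}$$

To see this, put $a=\min\{\sqrt m,c/(4\mu)\}$. The claim is trivial if $a<L$. Otherwise, let $\nu$ be the minimum of $m$ and the exit time from $[0,a]$. Optional stopping gives $EZ_\nu=\mu E\nu$ and $EZ_\nu^2\ge cE\nu$. Since $-L\le Z_\nu\le2a$, also $EZ_\nu^2\le2a\mu E\nu+2aL$. Thus $E\nu\le4aL/c$. The probability in (A.7) is at most $E\nu/m+E(Z_\nu+L)/a$, which proves the bound.

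For $k_1<\dots<k_s$, set $k_0=0$, $k_{s+1}=n$ and $m_a=k_a-k_{a-1}$. Apply (A.7) on the disjoint half-gaps next to each $k_a$, with the means replaced by $\bar\mu_{k_a}$. The probability that all are candidates is at most

$$L^s\prod_{a=1}^s(m_a^{-1/2}+\bar\mu_{k_a})(m_{a+1}^{-1/2}+\bar\mu_{k_a}).$$

The sum of these bounds over all $s$-tuples is $L^su'K^{s-1}\tilde u$, where $u_k=k^{-1/2}+\bar\mu_k$, $\tilde u_k=(n-k)^{-1/2}+\bar\mu_k$ and

$$K_{kl}=1\{k<l\}\{(l-k)^{-1/2}+\bar\mu_k\}\{(l-k)^{-1/2}+\bar\mu_l\}.$$

The part $(l-k)^{-1}$ of $K$ has operator norm at most $C\log n$. The other parts have Frobenius norm at most $Ln^{1/3}$. Also $\|u\|\|\tilde u\|\le Ln^{1/3}$. The number $N$ of candidates therefore satisfies $E\binom Ns\le(Ln^{1/3})^s$. Markov's inequality with $s=\lceil\log n\rceil$ proves (iii). □

**Lemma A.2.** *Given $d\le Ln^{1/3}$, consider additive functions $g$ whose components are piecewise affine with at most $d$ pieces. W.h.p., for all such $g$ and all multipliers,*

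$$|\xi'g|\le Ln^{1/6}\|g\|.$$

*If every piece holds at least $\sqrt n$ observations, then also $\max_i|g(W_i)|\le Cn^{-1/4}\|g\|$.*

**Proof.** Write $g=g_0+\sum_jg_j$, where $g_0$ is constant and each $g_j$ has Lebesgue median zero. Then

$$\mathrm{Leb}(|g_j|>t)\le2\,\mathrm{Leb}(|g|>t/2).$$

Indeed, fix the other coordinates, so that $g=g_j+a$. If $|a|\le t/2$, the first set is contained in the second. Otherwise the second has measure at least $1/2$.

These level sets pick out at most $\exp(Cd\log n)$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1] therefore give $\mathbb P_n\le2P+Ld/n$ and $P\le2\mathbb P_n+Ld/n$ on all of them, w.h.p. With R1, for an integer $k\le Ln^{1/3}$,

$$\#\{i:|g_j(W_{ij})|>t\}\le C\,\#\{i:|g(W_i)|>t/2\}+k.$$

Let $t_j$ be the $2k$th largest sample value of $|g_j|$, and let $\bar g_j$ be $g_j$ clipped at $\pm t_j$. For $t<t_j$, the term $k$ can be absorbed on the left. Integrating against $2t\,dt$ gives $\|\bar g_j\|\le C\|g\|$.

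The vector $s=g-g_0-\sum_j\bar g_j$ has at most $2kJ$ nonzero entries. The remaining entries show that $\sqrt n|g_0|\le C\|g\|$, and so $\|s\|\le C\|g\|$.

Now condition on the $j$th coordinates. For each run of ordered observations, apply Hoeffding's inequality to an orthonormal basis of the affine functions on that run. W.h.p., the projection of $\xi$ on each such space has norm at most $L$. Since $\bar g_j$ has at most $3d$ pieces, $|\xi'\bar g_j|\le L\sqrt d\,\|\bar g_j\|$. Also $|\xi's|\le L\sqrt k\|s\|$ and $|\sum_i\xi_i|\le L\sqrt n$. This proves the first claim.

An affine function on an interval is at least half its maximum absolute value on a quarter of that interval. By (A.1), such a quarter of a piece holds at least $c\sqrt n>2k$ observations. Hence $\sqrt n\max_ig_j(W_{ij})^2\le C\|\bar g_j\|^2$, proving the second claim. □

Define $\Theta(\beta)=\{I-\Pi(\beta)\}\mathbb X-\mathbb U$, with rows $\theta_i'$. Let $\rho_j$ be $\zeta_j$ minus its averages over the steps of $\hat h_j$, and let $\rho=\sum_j\rho_j$. Then $\Theta=(I-\Pi)\rho-\Pi\mathbb U$. Lemma A.1 gives $\|\rho\|\le Ln^{1/6}$ and $|\rho_j|_*\le L$, and Lemma A.2 gives $\|\Pi\xi\|\le Ln^{1/6}$. With (A.3), w.h.p. and uniformly for $|\beta-\beta_0|\le n^{-1/3}$,

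$$\|\Theta\|^2+|\xi'\Theta|+|\xi'e|\le Ln^{1/3}. \tag{A.8}$$

From now on, an omitted argument $\beta$ is $\beta_0$. Put

$$T=n^{-1/2}\mathbb X'r=T_0+n^{-1/2}D,\qquad D=\zeta'r-\mathbb U'e.$$

Since $\mathbb X'r=(\mathbb U+\Theta)'(\epsilon-e)$, (A.8) gives $D=O_*(n^{1/3})$.

**Lemma A.3.** *Under R5, $D=-n^{1/3}b+O_*(n^{1/4})$.*

**Proof.** Fix $j$ and order the observations by $W_j$. Let $\tilde h_j$ be the isotonic regression of $h_j(W_{ij})+\epsilon_i$, with cumulative residuals $\tilde G_j$. Lemma A.1 with $J=1$ applies to this fit.

*Reduction to one component.* As a function of the index, $G_j$ is the gap between a cumulative sum diagram and its greatest convex minorant. The same is true of $\tilde G_j$. By Lemma A.1(ii), both gaps can be computed within $m=Ln^{2/3}$ indices of the point considered. We take $m\ge n^{2/3}\log n$.

By (A.5) and the Lipschitz bound on $q_j$, the two diagrams differ on such a window by an affine function plus $O(Ln^{1/6})$. The gap is invariant under affine additions and is 2-Lipschitz in the supremum norm. Therefore, w.h.p.,

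$$\|G_j-\tilde G_j\|_\infty\le Ln^{1/6}. \tag{A.9}$$

*The term $\mathbb U'e$.* Put $f=\hat h_j-\tilde h_j+q_j$, so that $|f|_*\le L$. By (A.5) and (A.9), the sample sum of $f$ over any interval of length at most $n^{-1/3}$ is $O(Ln^{1/6})$. Applying the local representation to one factor gives $\|f\|^2\le Ln^{1/6}$.

Let $\bar q_j$ average $q_j$ over $\lceil n^{1/3}\rceil$ equal intervals, so that $\|q_j-\bar q_j\|\le L$. Decompose

$$e_j=(\hat h_j-\tilde h_j+\bar q_j)-\bar q_j+(\tilde h_j-h_j).$$

By Lemma A.2, the first term contributes $O_*(n^{1/6+1/12})$ to $\mathbb U'e_j$. The second contributes $O_*(n^{1/6})$, by its global representation. So does the third, by Hoeffding's inequality given $(W_{ij},\epsilon_i)_{i\le n}$. Thus $\mathbb U'e=O_*(n^{1/4})$.

*The term $\zeta'r$.* Summation by parts gives

$$\zeta_j'r=-\int_0^1G_j(w)\dot\zeta_j(w)\,dw. \tag{A.10}$$

By (A.9), we may replace $G_j$ by $\tilde G_j$ at cost $O_*(n^{1/6})$. Boundary zones of length $Ln^{-1/3}$ contribute $O_*(1)$. For other $w$, let $k=\#\{i:W_{ij}\le w\}$ and $\lambda=\dot h_j(w)/p_j(w)$. By (A.1), R1 and R5,

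$$h_j(W_{ij})=h_j(w)+\lambda(i-k)/n+O(Ln^{-2/3}),\qquad|i-k|\le m.$$

The ordered errors are i.i.d., independent of the design, and have an exponential moment. By [17], their partial sums can be coupled with $\sigma\mathbb B$ so that the maximal discrepancy is at most $C\log n$ w.h.p. Thus, uniformly in $w$, $\tilde G_j(w)$ is within $L$ of the gap $G_j^\circ(w)$ at zero of the process

$$t\mapsto\sigma\{\mathbb B(k+t)-\mathbb B(k)\}+\lambda t^2/(2n),\qquad|t|\le m.$$

Given the design, Brownian scaling shows that $G_j^\circ(w)$ has the law of $(2n\sigma^4/\lambda)^{1/3}\mathbb G_S$ with $S\ge c\log n$. Here $\mathbb G_S$ is the gap at zero of $\mathbb B(s)+s^2$ on $[-S,S]$.

Let $M(a)=\max_s\{2as-s^2-\mathbb B(s)\}$, with maximizer $Z(a)\overset d=a+\mathbb Z$. Then $\mathbb G_S\le\mathbb G_\infty=\min_aM(a)$. Equality holds if $Z(S/2)\in(0,S)$ and $Z(-S/2)\in(-S,0)$. Now $P(|\mathbb Z|>t)\le Ce^{-ct^3}$, and $M(0)$ has exponential moments [12]. Hence $E\mathbb G_S=E\mathbb G_\infty+O(n^{-1})$.

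Since $M$ is convex with derivative $2Z(a)$,

$$E\{M(0)-\mathbb G_\infty\}=2\int_0^\infty E(a+\mathbb Z)^-da+2\int_{-\infty}^0E(a+\mathbb Z)^+da=E\mathbb Z^2.$$

Also $EM(0)=3E\mathbb Z^2$; see [16]. This follows by differentiating the scaling identity $E\max_s\{-\mathbb B(s)-ts^2\}=t^{-1/3}EM(0)$ at $t=1$. Thus $E\mathbb G_\infty=2E\mathbb Z^2$.

Finally, split $\int G_j^\circ\dot\zeta_j$ into integrals over intervals of length $Ln^{-1/3}$, each holding more than $2m$ observations. Given the design, the even-numbered integrals are independent, as are the odd-numbered ones. Each has sub-exponential norm at most $L$. By Bernstein's inequality, their sum is within $O_*(n^{1/6})$ of its mean. Summing (A.10) over $j$ gives $\zeta'r=-n^{1/3}b+O_*(n^{1/6})$. □

The remainder in Lemma A.3 is too large to ignore in a coverage calculation at order $n^{-1/3}$. The next lemma shows that $D$ acts as if it were independent of $T_0$. Its proof uses interpolation with a Stein kernel, as in [11].

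**Lemma A.4.** *Let $Z\sim N(0,\Gamma)$ be independent of the data. Uniformly over convex sets $\mathcal C$,*

$$P(T\in\mathcal C)=P(Z+n^{-1/2}D\in\mathcal C)+O_*(n^{-1/2}).$$

**Proof.** Given the covariates, $r$ is a Lipschitz function of $\epsilon$. It agrees with one of finitely many affine maps (2.1) at each point. Its Jacobian is therefore $I-\Pi$ almost everywhere, and $\partial D/\partial\epsilon_i=\theta_i$.

Put $F_u(x)=P(x+\sqrt{1-u}\,Z\in\mathcal C)$ and $\psi(u)=EF_u(\sqrt uT_0+n^{-1/2}D)$. The heat equation and R4 give, for $0<u<1$,

$$\dot\psi(u)=\frac12E\Big\langle\nabla^2F_u,\ \frac1n\sum_i\tau(\epsilon_i)U_iU_i'-\Gamma+\frac1{n\sqrt u}\sum_i\tau(\epsilon_i)U_i\theta_i'\Big\rangle.$$

For every Borel set $\mathcal C$, $\|\nabla^2F_u\|\le C/(1-u)$. The first average differs from $\Gamma$ by $O(n^{-1/2})$ in mean.

By (A.8), $n^{-1}\sum_i\tau(\epsilon_i)U_i\theta_i'=O_*(n^{-2/3})$. Its second moment is bounded, because $\|\Theta\|\le C\sqrt n$ always. Its expected norm is therefore at most $Ln^{-1/2}$. Integration gives $|\psi(1-n^{-2})-\psi(0)|\le Ln^{-1/2}$.

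At $u=1-n^{-2}$, the vector $\sqrt uT_0+n^{-1/2}D+\sqrt{1-u}\,Z$ equals $T+O_*(n^{-1})$. Apply the last bound to the inner and outer parallel sets of $\mathcal C$. The $\delta$-neighborhood of the boundary of a convex set has Gaussian measure at most $C\delta$, which completes the proof. □

**Proof of Theorems 2.1–2.3.** The function $\|r(\beta)\|^2$ is convex, with gradient $-2\mathbb X'r(\beta)$. Along any segment, (2.1) shows that $\mathbb X'r(\beta)$ has derivative $-(\mathbb U+\Theta)'(\mathbb U+\Theta)$ times the direction, almost everywhere. By (A.8), uniformly for $|u|\le n^{1/6}$,

$$n^{-1/2}\mathbb X'r(\beta_0+u/\sqrt n)=T-Au+O_*(n^{-1/2})|u|. \tag{A.11}$$

Since $T=O_*(1)$, convexity places every minimizer in $|u|\le L$. Hence

$$\sqrt n(\hat\beta-\beta_0)=A^{-1}T+O_*(n^{-1/2}). \tag{A.12}$$

Theorem 2.1 now follows from Lemma A.3.

By (A.8) and Lemma A.1, $\|r(\hat\beta)\|^2/n=\sigma^2+O_*(n^{-1/2})$ and $\hat\Sigma=\Sigma+O_*(n^{-1/2})$. Thus (A.12) and Lemma A.4 give

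$$P(\Lambda\beta_0\in\mathcal R_1)=E\,P\{\chi^2_q(\nu)\le c_q\mid\nu\}+O_*(n^{-1/2}),$$

where the noncentrality is

$$\nu=n^{-1}|(\Lambda\Sigma\Lambda')^{-1/2}\Lambda A^{-1}D|^2=\kappa_\Lambda n^{-1/3}+O_*(n^{-5/12}).$$

The expansion $P\{\chi^2_q(\nu)\le x\}=P(\chi^2_q\le x)-\nu xf_q(x)/q+O(\nu^2)$ proves (2.3). Half-spaces give the one-sided statement in the same way.

For Theorem 2.3, apply (A.12) to each half of the sample. It then holds for $\tilde\beta$ with $D$ replaced by

$$\tilde D=(1+\gamma)D-\gamma(D^{(1)}+D^{(2)}).$$

Since $1+\gamma=2^{2/3}\gamma$, Lemma A.3 gives $\tilde D=O_*(n^{1/4})$. The Jacobian of $\tilde D$ is the same combination of the three Jacobians, so the proof of Lemma A.4 applies. The noncentrality is now $O_*(n^{-1/2})$. □

**Proof of Proposition 3.1 and Theorem 3.1.** Write $T_g=n^{-1/2}\sum_ig_i$ and $V=n^{-1}\sum_ig_ig_i'$. Suppose that

$$|T_g|\le L,\quad V\ge cI,\quad\max_i|g_i|\le Ln^{1/6},\quad n^{-1}\sum_i|g_i|^4\le L.$$

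By duality, $l(g)=2\sup_u\sum_i\log(1+u'g_i/\sqrt n)$. For $|u|\le L$, the objective is

$$2u'T_g-u'Vu+\tfrac23n^{-3/2}\sum_i(u'g_i)^3+O(L/n).$$

Concavity confines its maximizer to such a ball, and the cubic term has gradient $O(Ln^{-1/2})$ there. Hence

$$l(g)=T_g'V^{-1}T_g+\tfrac23n^{-3/2}\sum_i(T_g'V^{-1}g_i)^3+O(L/n). \tag{A.13}$$

For both choices of $g_i$ in Section 3, $T_g=T$ by (2.1). The required size bounds follow from Lemma A.1 and (A.8).

For the choice in [8], Lemma A.1 gives

$$V\to_P\sigma^2E\{(X-m_0\mathbf1)(X-m_0\mathbf1)'\}.$$

Since $T\to_dN(0,\Gamma)$ and $U$ is orthogonal to additive functions, Proposition 3.1 follows.

For $g_i=(\epsilon_i-e(W_i))(U_i+\theta_i)$,

$$g_ig_i'=\epsilon_i^2U_iU_i'-2\epsilon_iU_iU_i'e(W_i)+\epsilon_i^2(U_i\theta_i'+\theta_iU_i')+O\{L(e(W_i)^2+|\theta_i|^2)\}.$$

By (A.8), $V=\Gamma+O_*(n^{-1/2})$. Thus $l_n(\beta_0)=T'\Gamma^{-1}T+O_*(n^{-1/2})$. Integrating (A.11) gives the same expansion for $\mathrm{LR}_n(\beta_0)$. Theorem 3.1 follows as (2.3) did. □

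**Proof of Theorem 4.1.**

*Step 1: bounds and part (i).* The following holds w.h.p., uniformly for $|\beta-\beta_0|\le n^{-1/3}$. By Lemmas A.1 and A.2, the cells have length at most $Ln^{-1/3}$, and

$$\mathrm{tr}\,Q\le Ln^{1/3},\quad Q_{ii}\le Cn^{-1/2},\quad\|Qr(\beta)\|+\|Q\mathbb U\|\le Ln^{1/6}.$$

Hence the entries of $Qr(\beta)$ and $Q\mathbb U$ are $O(Ln^{-1/12})$.

Now let $\rho_j$ be $\zeta_j$ minus its linear interpolant at the cell boundaries, and let $\rho=\sum_j\rho_j$. Then $(I-Q)\zeta=(I-Q)\rho$, $\|\rho\|\le Ln^{-1/6}$ and $\|\dot\rho_j\|_\infty\le Ln^{-1/3}$. Summation by parts gives

$$|\zeta'\check r|\le\sum_j\int G_j|\dot\rho_j|+\|\rho\|\,\|Qr(\beta)\|\le L. \tag{A.14}$$

This replaces the term of order $n^{1/3}$ in Lemma A.3.

We also have $|\check r_i|+|\check U_i|\le L$ and $\|\check r-\epsilon\|+\|\check{\mathbb U}-\mathbb U\|\le Ln^{1/6}$. Since $H=QR+RQ-QRQ$,

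$$\|H\|_{\rm op}\le L,\qquad|H_{ii}|+\sum_kH_{ik}^2\le LQ_{ii}. \tag{A.15}$$

Thus $V=\Gamma+o_P(1)$ and $\hat a=o_P(1)$. At $\beta=\beta_0+u/\sqrt n$,

$$\sum_ig_i=\mathbb U'r(\beta)-\mathbb U'Qr(\beta)+\zeta'\check r=\sqrt n\{T_0-Au+o_P(1)\}$$

by (A.8) and (A.14). Part (i) follows from (A.13).

*Step 2: a conditional Cramér bound.* Take $\beta=\beta_0$ and assume R6. We condition on $\mathcal F=\sigma(W_i,\epsilon_i:i\le n)$ and use the randomness of $X$, in the spirit of [24]. The quantities $Q,H,\check r$ are $\mathcal F$-measurable. Given $\mathcal F$, the $U_i$ are independent, bounded and centered, with covariances $v_i=\mathrm{Var}(X\mid W_i)$.

For a vector $s_1$ and a symmetric matrix $s_2$, put

$$\phi_i(s)=E[\exp\{\mathrm i(\check r_is_1'U_i+\check r_i^2U_i's_2U_i)\}\mid\mathcal F].$$

We claim that w.h.p., for every $s$ with $|s_1|\ge1/n$ and $|s|\le n$,

$$|\phi_i(s)|^2\le1-c(|s_1|^2\wedge1)\quad\text{for at least }cn\text{ indices }i. \tag{A.16}$$

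Let $U^*$ be a conditionally independent copy of $U$ given $W$. Put $a_1=s_1'(U-U^*)$ and $a_2=U's_2U-U^{*\prime}s_2U^*$, and define

$$\psi_s(w,x)=1\wedge\frac{E\{1-\cos(a_1x+a_2x^2)\mid W=w\}}{|s_1|^2\wedge1}.$$

At $(W_i,\check r_i)$, the numerator is $1-|\phi_i(s)|^2$. It therefore suffices to show that $\sum_i\psi_s(W_i,\check r_i)\ge cn$.

Choose an interval $I_0$ with $f_\epsilon\ge c$ on a neighborhood of it. The integral of $1-\cos(a_1x+a_2x^2)$ over $I_0$ is at least $c\{(a_1^2+a_2^2)\wedge1\}$. This follows from Taylor's theorem for small coefficients, van der Corput's lemma for large ones, and compactness between. The integrand is at most $C\{(a_1^2+a_2^2)\wedge1\}$. So it is at least $c(a_1^2\wedge1)$ on a subset of measure at least $c$.

As $|a_1|\le C|s_1|$, Jensen's inequality gives

$$\int_{I_0}\psi_s(W_i,x)\,dx\ge c\,s_1'v_is_1/|s_1|^2.$$

W.h.p. $n^{-1}\sum_iv_i\ge A/2$. Condition on the $W_i$, and fix a vector $f$ with $\|f\|^2\le Ln^{1/3}$. All but $Ln^{1/3}$ of its entries are small. Hence $\sum_i\psi_s(W_i,\epsilon_i-f_i)$ has mean at least $cn$. By Hoeffding's inequality, it exceeds $cn/2$ except with probability $e^{-cn}$.

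For the actual $f=\epsilon-\check r$, the vector $f+m_0$ lies in one of $\exp(Ln^{1/3})$ subspaces determined by the $W_i$, each of dimension at most $Ln^{1/3}$. The Lipschitz constants of $\psi_s$ in $(s,x)$ are polynomial in $n$ on the relevant range. A union bound over a net of $\exp(Ln^{1/3})$ pairs $(s,f)$ proves (A.16).

For the rest of the proof, probabilities are conditional on $\mathcal F$. We work on the $\mathcal F$-measurable event where (A.14)–(A.16) and the bounds on $Q,\rho,\check r$ hold, and where $\Gamma_n=n^{-1}\sum_i\check r_i^2v_i$ is close to $\Gamma$. This event has probability at least $1-L/n$. The statistic is invariant under nonsingular linear maps of the $\check U_i$, so we may take $\Gamma_n=I$.

*Step 3: a stochastic expansion.* Define

$$B_n=n^{-1}\sum_iH_{ii}v_i,\qquad\Xi=\mathbb U'H\mathbb U-nB_n,$$

$$T_1=n^{-1/2}\sum_i\check r_iU_i,\qquad T_2=n^{-1/2}\Big\{\sum_i\check r_i^2(U_iU_i'-v_i)-\Xi\Big\}.$$

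We use the Hanson–Wright inequality [25] in the following form. A centered quadratic form in independent, bounded, centered variables has sub-exponential norm at most a constant times the Frobenius norm of its matrix. By (A.15), $\Xi=O_*(n^{1/6})$ and $\|B_n\|\le Ln^{-2/3}$.

Insert $\check{\mathbb U}=(I-Q)\mathbb U+(I-Q)\rho$ into $V$. By Hoeffding's inequality, the terms containing $\rho$ are $O_*(n^{-1})$. Therefore

$$T_g=T_1+n^{-1/2}\zeta'\check r,\qquad V=I+n^{-1/2}T_2-B_n+O_*(n^{-1}).$$

Next let $H_0=\mathrm{diag}(H_{ii})$. Since $\sum_iQ_{ii}^2\le L$, the matrices $H_0$ and $H_0Q$ have Frobenius norm at most $L$. Also $\sum_i|H_{ii}|Q_{ii}\le L$ and $\|H_0\|_{\rm op}\|Q\mathbb U\|^2=O_*(1)$. Hanson–Wright gives $\check{\mathbb U}'H_0\check{\mathbb U}=nB_n+O_*(1)$, whence

$$\hat a=p^{-1}\mathrm{tr}\,B_n+O_*(n^{-1}).$$

Finally, put $m_3(y)=n^{-1}\sum_i\check r_i^3E(y'U_i)^3$. We claim that, coefficientwise,

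$$n^{-1}\sum_i(y'g_i)^3=m_3(y)+O_*(n^{-1/2}).$$

With $U_i$ in place of $\check U_i$, this is Hoeffding's inequality. Terms involving $\rho$, or of degree at least two in $Q\mathbb U$, are $O_*(n^{-2/3})$. The remaining term is $-3n^{-1}\eta'Q\mathbb Uy$, where $\eta_i=\check r_i^3(y'U_i)^2$. Its part with $E\eta$ is $O_*(n^{-1/2})$ by Hoeffding's inequality. The other part is $O_*(n^{-2/3})$, because $\|Q(\eta-E\eta)\|=O_*(n^{1/6})$.

Substitution in (A.13) gives $l_n^*(\beta_0)=\Psi(T_1,T_2)+O_*(n^{-1})$, where

$$\Psi(y,z)=|y|^2+n^{-1/2}\{\pi(y)-y'zy\}+y'By. \tag{A.17}$$

Here $\pi(y)=2y'\zeta'\check r+\frac23m_3(y)$ is odd, with coefficients bounded by $L$. The matrix $B=B_n-p^{-1}(\mathrm{tr}B_n)I$ has trace zero and norm at most $Ln^{-2/3}$.

Let $N_1,N_2$ be independent centered Gaussian perturbations, with coordinate standard deviations $n^{-1}$ and $n^{-1/2}$. Adding them to $(T_1,T_2)$ changes $\Psi$ by $O_*(n^{-1})$. It remains to prove, uniformly for $x$ near $c_p$, that

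$$P\{\Psi(T_1+N_1,T_2+N_2)\le x\}=P(\chi^2_p\le x)+O(L/n). \tag{A.18}$$

*Step 4: high frequencies.* For $|y|,|z|\le L$, write $y=\varrho\omega$ with $|\omega|=1$. By the implicit function theorem, $\Psi\le x$ is equivalent to $\varrho\le\varrho^*(\omega,z)$, where

$$\varrho^*=\sqrt x-\frac{n^{-1/2}\{\pi(\sqrt x\omega)-x\omega'z\omega\}+x\omega'B\omega}{2\sqrt x}+O(L/n). \tag{A.19}$$

Every $z$-derivative of $\varrho^*$ of fixed positive order is $O(n^{-1/2})$.

Let $\varphi(y,z)$ be $1\{\varrho\le\varrho^*\}$ times a smooth cutoff in $z$, equal to one on $|z|\le L$ and to zero outside twice that radius. Up to $O(L/n)$, the probability in (A.18) is $E\varphi(T_1+N_1,T_2+N_2)$. By Parseval's formula, this is an integral of $\hat\varphi\chi\chi_N$, where $\chi$ and $\chi_N$ are the characteristic functions of $(T_1,T_2)$ and $(N_1,N_2)$.

We show that frequencies $t=(t_1,t_2)$ with $|t_1|\ge\log n$ contribute $o(n^{-1})$ in absolute value. Because of $\chi_N$, only $|t_1|\le n\log n$ and $|t_2|\le\sqrt n\log n$ matter. This set has polynomial volume, so it suffices to bound the integrand by an arbitrary negative power of $n$. There are three cases.

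(a) *$|t_1|\le n^{1/4}<|t_2|$.* By the derivative bound on $\varrho^*$, the Fourier transform of $\varphi$ in $y$ has bounded $z$-derivatives of each fixed order. Repeated integration by parts in $z$ bounds $\hat\varphi$ as required.

(b) *$|t_2|\le n^{1/4}$.* The phase $n^{-1/2}\langle t_2,\Xi\rangle$ has sub-exponential norm at most $Ln^{-1/12}$. Replace its exponential by a Taylor polynomial of large fixed degree $k$. The expected error is an arbitrarily high negative power of $n$. The polynomial has polynomially many monomials, with polynomially bounded coefficients, and each involves at most $2k$ of the $U_i$. Integrating out the others and using (A.16) with $s=t/\sqrt n$ gives a factor $e^{-c\log^2n}$.

(c) *$|t_1|>n^{1/4}$.* Among the indices supplied by (A.16), choose a set $\mathcal I$ of size $\lceil n^{3/5}\rceil$ on which $Q_{ii}\le Ln^{-2/3}$. This is possible because $\mathrm{tr}\,Q\le Ln^{1/3}$. Let $\Xi_{\mathcal I}$ collect the terms of $\Xi$ that involve an index in $\mathcal I$. By (A.15), $n^{-1/2}\langle t_2,\Xi_{\mathcal I}\rangle$ has sub-exponential norm at most $Ln^{-1/30}$. Expand its exponential as in (b). For each monomial, integrate out the variables in $\mathcal I$ that it does not contain. This gives a factor $e^{-cn^{1/10}}$.

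*Step 5: low frequencies.* Let $K$ be a dilation of a fixed radial Schwartz function on $\mathbb R^p$, with $\hat K=1$ on $|t|\le\log n$ and $\hat K=0$ on $|t|\ge2\log n$. By Step 4, we may convolve $\varphi$ with $K$ in $y$. The function $K$ and its gradient are bounded by $L$.

Use (A.19), and then drop $N_1$, $N_2$ and the cutoff, each at cost $O(L/n)$. The probability in (A.18) becomes

$$EF_0(T_1)+n^{-1/2}EF_1(T_1)+n^{-1/2}E\langle T_2,F_2(T_1)\rangle-E\langle B,F_2(T_1)\rangle+O(L/n), \tag{A.20}$$

where $F_0=K*1_{\{|\cdot|^2\le x\}}$ and

$$F_1(y)=-\frac{x^{p/2-1}}2\int K(y-\sqrt x\omega)\pi(\sqrt x\omega)\,d\omega,\qquad F_2(y)=\frac{x^{p/2}}2\int K(y-\sqrt x\omega)\,\omega\omega'\,d\omega.$$

The integrals are over the unit sphere, with counting measure if $p=1$. The functions $F_0,F_2$ are even and $F_1$ is odd. Their Fourier transforms are bounded by $L$ and supported in $|t|\le2\log n$.

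For such $t$, Taylor expansion of the independent factors gives

$$Ee^{\mathrm it'T_1}=e^{-|t|^2/2}\{1-\mathrm i\,m_3(t)/(6\sqrt n)\}+O(L/n). \tag{A.21}$$

The real part shows that $EF_0(T_1)=P(\chi^2_p\le x)+O(L/n)$. The imaginary part shows that $EF_1(T_1)=O(Ln^{-1/2})$.

Also, $EF_2(T_1)$ is within $Ln^{-1/2}$ of its standard Gaussian expectation, which is a multiple of $I$. Since $\mathrm{tr}\,B=0$, the fourth term of (A.20) is $O(Ln^{-7/6})$.

For the third term, it suffices to show that

$$\mathrm{Re}\,E(T_2e^{\mathrm it'T_1})=O(Ln^{-1/2}). \tag{A.22}$$

For the sum of independent terms in $T_2$, the same Taylor expansion gives a purely imaginary leading term and a remainder $O(Ln^{-1/2})$. To treat $\Xi$, put

$$u_i=\frac{E(U_ie^{\mathrm i\check r_it'U_i/\sqrt n})}{Ee^{\mathrm i\check r_it'U_i/\sqrt n}}=O(Ln^{-1/2}).$$

The off-diagonal part of $E(\Xi e^{\mathrm it'T_1})$ equals $Ee^{\mathrm it'T_1}\sum_{i\ne k}H_{ik}u_iu_k'$. Its norm is at most $2\|H\|_{\rm op}\sum_i|u_i|^2\le L$. The diagonal part has norm at most $Ln^{-1/2}\sum_i|H_{ii}|\le L$. This proves (A.22), and hence (A.18). Averaging over $\mathcal F$ proves part (ii). □
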